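# How Common Should the Common Event Be? Minimax Limits of Tethering for Rare Event Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk model for a rare clinical event can be improved by tethering its coefficients to those of related, more frequent events. We ask how large the improvement in AUC can be for well-specified logistic models, in the worst case over feature distributions. Suppose that $M$ events with rates $\pi_1\le\dots\le\pi_M\le1/2$ are recorded on $n$ patients, that they have identical slopes, and that effect sizes are unrestricted. On an explicit feature space of dimension $d\ge9$, we show that every estimator has worst-case AUC regret for the rarest event of order at least

$$\min\Big\{1,\ \frac{d}{n\pi_1}+\max_{j\le M}\pi_{j+1}\sqrt{\frac{d}{n\pi_j}}\Big\},\qquad \pi_{M+1}=1.$$

A tethered estimator attains this rate on every feature space, with $Md\log(2Mn)$ in place of $d$. Thus, in this worst-case sense, a balanced auxiliary event does not improve the rate, and the optimal rate for a single auxiliary event is $\pi_1^{1/3}$. About $\log_2\log(1/\pi_1)$ events are necessary and sufficient to remove rarity from the $n^{-1/2}$ term. We also obtain the rate for imperfectly similar events and, for large enough $n$, for bounded effect sizes.

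## 1 INTRODUCTION

Clinical datasets often contain few cases of the outcome that matters most, alongside many cases of outcomes with similar risk factors. Lanners, Weng, Meng and Engelhard [2024] exploit this with *common event tethering* (CET). They fit the outcomes jointly and penalize the distance between their coefficient vectors, in either a logistic regression (CET-LR) or the last layer of a neural network (CET-NN).

Their analysis suggests that a rare event can inherit the faster convergence of a similar, more frequent one, and their simulations improve as the auxiliary event becomes more common. They do not bound the possible gain, and they leave the treatment of more than two outcomes largely open.

We determine the limit for AUC, the metric of their clinical experiments. The main obstacle is saturation. Rare cases can concentrate in a high-risk subgroup in which nearly everyone has the common event. The common label then says almost nothing about how to rank that subgroup, even if both events have exactly the same risk factors. Raising the auxiliary rate supplies more labels, but it also allows a larger saturated subgroup.

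**Contributions.** For well-specified models and worst-case feature distributions, we:

- Bound the AUC regret of a tethered estimator in terms of event rates, event similarity and effect size, none of which it needs to know. The bound holds for any model of finite pseudo-dimension (Theorem 4.1).
- Prove a lower bound for all estimators in a logistic regression model with $d\ge9$. It matches the upper bound up to a factor $M\log(2Mn)$ in the dimension. It holds for all $n$ when effects are unrestricted, and beyond an explicit sample size otherwise (Theorem 4.2).
- Derive the optimal auxiliary event rates for identical slopes. For unrestricted effects, we also show that no collection of auxiliary events can do better than square the single-label rate (Corollaries 4.3–4.5).

Section 2 gives the setup and reviews earlier work. Section 3 defines the estimator, Section 4 states the results, and Section 5 works through examples. All proofs are in Appendix A.

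## 2 SETUP AND RELATED WORK

We observe $n$ independent copies of $(\mathbf x,\mathbf y)\in\mathcal X\times\{0,1\}^M$, where

$$P(y_j=1\mid\mathbf x)=\eta_j(\mathbf x)=\sigma(f_j(\mathbf x)),\qquad \pi_j=\mathbb E\,\eta_j(\mathbf x),\tag{1}$$

and $\sigma$ is the sigmoid function. We assume $0<\pi_1\le\dots\le\pi_M\le1/2$ and set $\pi_{M+1}=1$. Event 1 is the target.

The tuple $\mathbf f=(f_1,\dots,f_M)$ belongs to a known model $\Theta\subseteq\mathcal F^M$. The class $\mathcal F$ has pseudo-dimension at most $d\ge1$, meaning that the sets $\{(\mathbf x,z):g(\mathbf x)>z\}$, $g\in\mathcal F$, have VC dimension at most $d$. This covers linear functions of $d$ features and ReLU networks of fixed architecture [Bartlett et al., 2019]. We take suprema and selections over $\Theta$ to be measurable.

Write $\operatorname{osc}g=\sup_{\mathcal X}g-\inf_{\mathcal X}g$. We measure event dissimilarity by

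$$D(\mathbf f)=\max_j\operatorname{osc}(f_j-f_1),$$

which vanishes exactly when the log-odds differ only in their intercepts. A *tether* is any function $T\ge D$ on $\Theta$. One choice is $T=D$. For $f_j=\alpha_j+\boldsymbol\beta_j^\top\mathbf x$ with bounded features, another is $\operatorname{diam}(\mathcal X)\max_j\|\boldsymbol\beta_j-\boldsymbol\beta_1\|_2$.

For $\delta\in[0,\infty]$ and $B\in[1,\infty]$, let $\mathcal P(\boldsymbol\pi,\delta,B)$ contain all distributions satisfying Equation 1 with the given rates and with

$$T(\mathbf f)\le\delta,\qquad\operatorname{osc}f_1\le B.$$

Thus $e^B$ bounds the odds ratio between any two patients. The feature distribution and the conditional dependence among labels are arbitrary.

The regret of a score $g$ is $R(g)=\mathrm{AUC}(f_1)-\mathrm{AUC}(g)$, with AUC computed for event 1. Let $\mathbf x'$ be an independent copy of $\mathbf x$, and let $\phi(z)=\mathbf 1\{z>0\}+\frac12\mathbf 1\{z=0\}$. Symmetrizing the definition of AUC gives the standard identity [Clémençon et al., 2008]

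$$R(g)=\frac{\mathbb E\big[(\eta_1(\mathbf x)-\eta_1(\mathbf x'))_+\,\phi(g(\mathbf x')-g(\mathbf x))\big]}{\pi_1(1-\pi_1)}.\tag{2}$$

We study $R^*=\inf_{\hat g}\sup_{\mathcal P(\boldsymbol\pi,\delta,B)}\mathbb E R(\hat g)$, where $\hat g$ ranges over all data-dependent scores.

### 2.1 RARE EVENTS AND RANKING

With one label, accuracy is governed by the expected number of cases $n\pi_1$. Wang [2020] shows this for logistic regression and Aghbalou et al. [2023] for balanced classification. Agarwal [2014] bounds AUC regret by the square root of the excess of a strongly proper loss. Ma et al. [2026] prove $n^{-1/2}$-type minimax lower bounds for AUC. The single-label case of our rate, $\sqrt{d/(n\pi_1)}$, agrees with this literature and serves as our baseline.

### 2.2 BORROWING FROM RELATED OUTCOMES

Lanners et al. [2024] study asymptotic coefficient error. Their Theorem 4.3 shows that stronger tethering helps when two parameter vectors are equal. These vectors include the intercept, so that theorem concerns events with equal rates.

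Faletto and Bien [2023, Theorem 2.3] show that a proportional odds model estimates its slopes with bounded asymptotic error as the last category becomes rare. They assume that the common categories have conditional probabilities bounded away from 0 and 1, which excludes saturation. Minimax results for multi-task and transfer regression [Duan and Wang, 2023, Tian and Feng, 2023, Fu and Yang, 2026] treat coefficient error or likelihood risk under curvature or bounded-parameter conditions. Lukasik et al. [2025] compare ways of aggregating several labels into one ranking objective.

The closest minimax result is that of Kalan and Kpotufe [2023], building on Hanneke and Kpotufe [2019]. For Neyman–Pearson classification, they obtain the rate $\min\{\Delta+(d/n_S)^{1/(2\rho)},(d/n_T)^{1/2}\}$, where $n_S$ and $n_T$ count source and target cases. The discrepancy $\Delta$ and the transfer exponent $\rho$ are assumptions on the problem. They observe that a source can share the target's optimal rule and still be uninformative.

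Our rate also takes a minimum of a borrowing term and a target-only term. However, we assume no transfer inequality. We derive the amount of transfer from the event rates themselves. To our knowledge, the resulting dependence on these rates, and its optimizers, are new.

## 3 THE TIGHTEST PLAUSIBLE TETHER

Let $\mathcal L(\mathbf g)$ be the sum over patients and events of the Bernoulli log-likelihoods of $\mathbf g\in\Theta$. This is the unpenalized CET objective. Define

$$\Lambda=20Md\log(2Mn),\qquad \mathcal C=\Big\{\mathbf g\in\Theta:\mathcal L(\mathbf g)\ge\sup_\Theta\mathcal L-\Lambda\Big\}.$$

We choose any

$$\hat{\mathbf f}\in\mathcal C\quad\text{with}\quad T(\hat{\mathbf f})\le\inf_{\mathcal C}T+1/n,\tag{3}$$

and rank patients by $\hat f_1$.

For logistic regression with the Euclidean tether, Equation 3 is a convex program. It is a constrained counterpart of CET-LR in which the intercepts are left free. Setting the strength of regularization by the allowable loss of fit follows the discrepancy principle [Morozov, 1966]. Hanneke and Kpotufe [2019] use a related confidence-set approach to adaptive transfer. The estimator uses no knowledge of $\boldsymbol\pi$, $\delta$ or $B$.

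## 4 THEORETICAL RESULTS

Throughout, $c$ and $C$ denote positive universal constants. Let $\tilde\pi_j=\max\{\pi_j,e^{-B}\}$ and define

$$\Gamma=\max\Big\{\frac1{\pi_M},\ \max_{j<M}\frac{\pi_{j+1}^2}{\tilde\pi_j}\Big\},\qquad
\Psi(\varepsilon)=\min\Big\{1,\ \sqrt{\frac{\varepsilon}{\pi_1}},\ \delta+\frac{\varepsilon}{\tilde\pi_1}+\sqrt{\Gamma\varepsilon}\Big\}.\tag{4}$$

### 4.1 THE MINIMAX RATE

**Theorem 4.1 (Upper Bound).** *For every model and tether as in Section 2, and all $n,\boldsymbol\pi,\delta,B$, the estimator in Equation 3 satisfies*

$$\sup_{\mathcal P(\boldsymbol\pi,\delta,B)}\mathbb E R(\hat f_1)\le C\,\Psi(\bar\varepsilon),\qquad\bar\varepsilon=\frac{Md\log(2Mn)}{n}.$$

For the lower bound, let $\mathcal X_d\subset\mathbb R^d$ be the union of $\lfloor d/3\rfloor$ circles $\{(1,\cos\theta,\sin\theta)\}$. Each circle occupies its own three coordinates, with zeros elsewhere. This encodes one categorical feature interacted with one periodic feature. Let $\mathrm{LR}_d$ be the model in which $\mathcal F$ consists of all linear functions on $\mathcal X_d$, $\Theta=\mathcal F^M$, and $T=D$.

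**Theorem 4.2 (Lower Bound).** *Consider $\mathrm{LR}_d$ with $d\ge9$ and any $M,\boldsymbol\pi,\delta$. Suppose that either $B=\infty$, or $1\le B<\infty$ and $d/n\le\tilde\pi_1^2\Gamma$. Then*

$$R^*\ge c\,\Psi(d/n).$$

*This holds even for estimators that know $\boldsymbol\pi,\delta,B$ and the feature distribution.*

We can read $n/\Gamma$ as the effective number of cases after tethering. The term $1/\pi_M$ in $\Gamma$ is what counting common events would predict. The remaining terms are the cost of saturation.

To see where they come from, take $B=\infty$ and a high-risk subgroup of mass $\pi_{j+1}/2$. Events $j+1,\dots,M$ can all be nearly certain there. The order within the subgroup must then be learned from about $n\pi_j$ events, with error $\sqrt{d/(n\pi_j)}$. This error enters the AUC with weight about $\pi_{j+1}$, the probability that a random control belongs to the subgroup.

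The theorems also give a threshold for similarity. Once $\delta$ is of order $\sqrt{d/(n\pi_1)}$, the rate is the single-label rate.

### 4.2 ONE COMMON EVENT

**Corollary 4.3 (Optimal Event Rate).** *Let $M=2$, $\delta=0$ and $\tilde\pi_1\le1/8$. As a function of $\pi_2$, the factor $\Gamma$ decreases until $\pi_2=\tilde\pi_1^{1/3}$, where it equals $\tilde\pi_1^{-1/3}$, and increases afterwards. In $\mathrm{LR}_d$ with $d\ge9$, $B=\infty$ and $n\pi_1\ge d$,*

$$R^*\ge c\sqrt{\frac d{n\pi_1}}\quad\text{if }\pi_2=\tfrac12,
\qquad
R^*\le C\Big(\frac{\bar\varepsilon}{\pi_1}+\sqrt{\frac{\bar\varepsilon}{\pi_1^{1/3}}}\Big)\quad\text{if }\pi_2=\pi_1^{1/3}.$$

With unrestricted effects, one auxiliary event can therefore raise the effective number of cases from $n\pi_1$ to $n\pi_1^{1/3}$, and no further. A balanced event with identical slopes leaves it of order $n\pi_1$.

Saturation requires strong risk factors. Since $\Gamma\le\max\{1/\pi_2,e^B\}$, counting common events gives the right order when $B$ is a fixed constant. The full saturation cost is reached at $B=\log(1/\pi_1)$.

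### 4.3 MORE THAN TWO OUTCOMES

**Corollary 4.4 (Optimal Ladder of Events).** *Let $B=\infty$ and fix $\pi_1$ and $M$. Then*

$$\min_{\pi_2,\dots,\pi_M}\Gamma=\max\big\{2,\ \pi_1^{-1/(2^M-1)}\big\},$$

*and the minimum is attained at*

$$\pi_j=\min\Big\{\tfrac12,\ \pi_1^{(2^{M+1-j}-1)/(2^M-1)}\Big\}.$$

*In particular, for $G\ge2$, rates with $\Gamma\le G$ exist if and only if $M\ge\log_2\big(1+\log_G(1/\pi_1)\big)$.*

Each well-placed event roughly halves the exponent of rarity. Events of intermediate frequency are useful because they remain informative where more common events saturate. In contrast, adding any number of events at a rate already present leaves $\Gamma$ unchanged.

### 4.4 A LIMIT FOR ANY NUMBER OF EVENTS

**Corollary 4.5 (Squaring Limit).** *In $\mathrm{LR}_d$ with $d\ge9$ and $B=\infty$, for every $M$, every choice of auxiliary rates and every $\delta\ge0$,*

$$R^*\ge c\min\{1,\ d/(n\pi_1)\}.$$

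Up to a constant, this is the square of the single-label rate. In particular, if there are fewer expected rare cases than features, the worst-case regret stays bounded away from zero even with identical slopes.

## 5 EXAMPLES

Take $\mathrm{LR}_d$ with fixed $d\ge9$, $\delta=0$, $B=\infty$ and $\pi_1=n^{-1/2}$. Theorems 4.1 and 4.2 give the following rates, up to logarithmic factors.

| Auxiliary event rates | Minimax AUC regret |
|---|---|
| None | $n^{-1/4}$ |
| Any fixed number of events at rate $1/2$ | $n^{-1/4}$ |
| One event at rate $n^{-1/6}$ | $n^{-5/12}$ |
| Two events at rates $n^{-3/14}$ and $n^{-1/14}$ | $n^{-13/28}$ |
| An optimal ladder of about $\log_2\log n$ events | $n^{-1/2}$ |

For a sense of scale, stroke has rate 0.075% in the preeclampsia data of Lanners et al. [2024]. Their three auxiliary outcomes have rates between 0.171% and 0.248%. With $B=\infty$, these together reduce $\Gamma$ from about 1333 to about 403. One event at rate 9% would reduce it to about 11. These values compare worst-case rates and are not predictions for that dataset.

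## 6 CONCLUSION

We have characterized, up to the stated factor, how far auxiliary events can reduce the worst-case AUC regret for a rare event in a well-specified logistic model. Tethering attains this limit, so substantially better guarantees require different events or further assumptions.

**Choosing Surrogate Events.** Among equally similar candidates, the most frequent need not be the most useful. When strong risk factors are present, our results favor a few events with well-spread rates. They also suggest checking whether a candidate event is nearly certain among the highest-risk patients.

**Limitations & Future Work.** The bounds differ by a factor $M\log(2Mn)$ in the dimension, and we have not optimized constants. For finite $B$ and $d/n>\tilde\pi_1^2\Gamma$, we do not claim that the upper bound is sharp. The lower bounds use discrete feature distributions, so they do not contradict the Gaussian simulations of Lanners et al. [2024]. For neural networks, Theorem 4.1 assumes that Equation 3 is solved globally.

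## A PROOFS FOR THEOREMS IN SECTION 4

We write $\lesssim$ for inequality up to a universal constant and $\|\cdot\|$ for the $L_2$ norm under the feature distribution. Define

$$v(z)=\sigma(z)(1-\sigma(z)),\qquad\psi(z)=\arcsin\sqrt{\sigma(z)}.$$

The derivative of $\psi$ is $\sqrt v/2$. Both $\log\sigma$ and $\log v$ are 1-Lipschitz, and $\log\sigma$ is concave. For the true tuple $\mathbf f$ and a candidate $\mathbf g$, let $r_j=|\psi(g_j)-\psi(f_j)|$.

### A.1 A LIKELIHOOD INEQUALITY

The first lemma is of a standard type [Wong and Shen, 1995]. We include a proof because we need it for unbounded log-odds and dependent labels.

**Lemma A.1.** *With probability at least $1-1/n$, every $\mathbf g\in\Theta$ satisfies*

$$\mathcal L(\mathbf g)-\mathcal L(\mathbf f)\le\Lambda-\frac n5\sum_j\|r_j\|^2.$$

*Proof.* Fix $j$, and let $p(y\mid\mathbf x)$ be the true conditional law of $y_j$. Round the candidate upward by setting

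$$q(1\mid\mathbf x)=\lceil n\sigma(g_j(\mathbf x))\rceil/n,\qquad q(0\mid\mathbf x)=1+1/n-q(1\mid\mathbf x).$$

Then $q$ dominates the candidate's conditional law and has total mass $1+1/n$. Let

$$h(\mathbf x)=\sum_y\big(\sqrt{q(y\mid\mathbf x)}-\sqrt{p(y\mid\mathbf x)}\big)^2\in[0,3].$$

At each point, $q$ is determined by $n-1$ threshold comparisons. Sauer's lemma bounds the number of patterns of a VC class on $K$ points by $(K+1)^d$. Hence $q$ has at most $N=(2n^2)^d$ restrictions to any $2n$ points. Put $\gamma=1/(2Mn)$.

First, $\sum_y\sqrt{qp}=1+1/(2n)-h/2\le\exp(1/(2n)-h/2)$. Condition on the features, apply Markov's inequality to $\prod_i\sqrt{q/p}$, and take a union bound over restrictions. With probability at least $1-\gamma$, all candidates satisfy

$$\sum_i\log\frac{q(y_{i,j}\mid\mathbf x_i)}{p(y_{i,j}\mid\mathbf x_i)}\le-\sum_ih(\mathbf x_i)+1+2\log(N/\gamma).\tag{5}$$

Second, for $a,b\in[0,3]$ we have $(a-b)^2\le3(a+b)$. Using $\cosh z\le e^{z^2/2}$,

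$$\tfrac12\big(e^{(a-2b)/7}+e^{(b-2a)/7}\big)=e^{-(a+b)/14}\cosh\frac{3(a-b)}{14}\le1.$$

Introduce an independent sample $\mathbf x_1',\dots,\mathbf x_n'$. Jensen's inequality, followed by independent random swaps of $\mathbf x_i$ with $\mathbf x_i'$, gives

$$\mathbb E\sup_h e^{(n\mathbb Eh-2\sum_ih(\mathbf x_i))/7}\le\mathbb E\sup_h e^{\sum_i(h(\mathbf x_i')-2h(\mathbf x_i))/7}\le N.$$

So with probability at least $1-\gamma$, all candidates satisfy

$$\sum_ih(\mathbf x_i)\ge\tfrac n2\mathbb Eh-\tfrac72\log(N/\gamma).\tag{6}$$

Third, the square-root probability vectors of the true and candidate laws are unit vectors at angle $r_j$, which is at most a right angle. Their distance is $2\sin(r_j/2)\ge0.9r_j$. Rounding moves the candidate vector by squared distance at most $1/n$. Therefore $0.81r_j^2\le2h+2/n$, and $h\ge0.4r_j^2-1/n$.

Combining this with Equations 5 and 6, the log-likelihood ratio for event $j$ is at most

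$$-\tfrac n5\|r_j\|^2+\tfrac32+\tfrac{11}2\log(N/\gamma)\le-\tfrac n5\|r_j\|^2+20d\log(2Mn),$$

because $N/\gamma\le(2Mn)^{3d}$. Sum over $j$. The total failure probability is at most $2M\gamma=1/n$, regardless of dependence among labels. $\square$

### A.2 FROM LIKELIHOOD TO RANKING

The next lemma is the main step. It charges each misranked pair to an event that is still informative at that pair's level of risk.

**Lemma A.2.** *Suppose $D(\mathbf f)\le\delta$, $D(\mathbf g)\le\delta$, $\operatorname{osc}f_1\le B$ and $\sum_j\|r_j\|^2\le\varepsilon$. Then $R(g_1)\lesssim\Psi(\varepsilon)$.*

*Proof.* Unprimed functions are evaluated at $\mathbf x$ and primed functions at an independent $\mathbf x'$. Let $W=\{f_1>f_1',\ g_1\le g_1'\}$. On $W$ define

$$\Delta=f_1-f_1',\qquad t=\min\{\Delta,1\},\qquad u=1-\eta_1'/\eta_1.$$

Then $0<u\le1-e^{-\Delta}\le t$. Define the *cost* of a set $E\subseteq W$ as $\mathbb E[\eta_1u\mathbf 1_E]/\pi_1$. By Equation 2, $R(g_1)$ is at most twice the cost of $W$.

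**Step 1: the single-label bound.** Since sine is 1-Lipschitz and $g_1\le g_1'$, we have $\sqrt{\eta_1}-\sqrt{\eta_1'}\le r_1+r_1'$ on $W$. Thus

$$u\sqrt{\eta_1}\le2(r_1+r_1').\tag{7}$$

By Cauchy–Schwarz, the cost of $W$ is at most $4\sqrt{\varepsilon/\pi_1}$.

It remains to prove the third bound in $\Psi$. Since $R\le1$, we may assume $\delta\le1/8$ and $\Gamma\varepsilon\le1$. Pairs with $\Delta<4\delta$ cost at most $4\delta$. From now on we consider only pairs in $W$ with $\Delta\ge4\delta$, so that $t\ge4\delta$.

**Step 2: a misranking forces an error for every event.** We claim that

$$u\sqrt{v(z)}\le6(r_j+r_j')\quad\text{for all }j\text{ and all }z\in[f_j',f_j].\tag{8}$$

Indeed, $f_j-f_j'\ge\Delta-\delta\ge3t/4$. Choose an interval $I\subseteq[f_j',f_j]$ of length $3t/4$ containing $z$. Since $g_j\le g_j'+\delta$, the interval $I$ is covered by

$$[f_j',g_j'],\qquad[g_j',g_j'+\delta],\qquad[g_j,f_j],$$

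where reversed intervals are empty. The first and third therefore cover a part of $I$ of length at least $t/2$. On $I$, the derivative of $\psi$ is at least $\frac12e^{-3/8}\sqrt{v(z)}\ge\frac13\sqrt{v(z)}$. Integrating gives $r_j+r_j'\ge t\sqrt{v(z)}/6$, which proves the claim.

**Step 3: risk levels.** Let $J(\mathbf x)$ be the largest $j\ge2$ with $f_j(\mathbf x)\le0$, or $1$ if there is none. If $J(\mathbf x)=j$, then

$$u\sqrt{\eta_j}\le9(r_j+r_j'),\qquad\frac{\eta_1}{\eta_j}\le\frac{3\pi_1}{\pi_j}.\tag{9}$$

For $j=1$, this follows from Equation 7. For $j\ge2$, the first inequality follows from Equation 8 and $v(f_j)\ge\eta_j/2$.

For the second inequality, put $\kappa_j=\sup(f_j-f_1)$. This is nonnegative because $\pi_j\ge\pi_1$. Everywhere $\eta_j\le e^{\kappa_j}\eta_1$, so $e^{\kappa_j}\ge\pi_j/\pi_1$. When $f_j\le0$, it follows that

$$\eta_1\le e^{f_1}\le e^{\delta-\kappa_j}e^{f_j}\le2e^\delta(\pi_1/\pi_j)\eta_j.$$

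Call a pair *near* if $u\le1/2$ and *far* otherwise. Let $S_l=\{\eta_l>1/5\}$ for $l\le M$, and let $S_{M+1}=\mathcal X$. Then $P(S_l)\le5\pi_l$. We claim that

$$\text{a near pair with }f_l(\mathbf x)>0\text{ has both }\mathbf x,\mathbf x'\in S_l.\tag{10}$$

Concavity of $\log\sigma$ gives $\sigma(f_1'+\kappa_l)/\sigma(f_1+\kappa_l)\ge\eta_1'/\eta_1\ge1/2$. Hence

$$\eta_l'\ge e^{-\delta}\sigma(f_1'+\kappa_l)\ge e^{-\delta}\eta_l/2>e^{-1/8}/4>1/5,$$

as claimed.

Let $k$ be the smallest index in $\{1,\dots,M\}$ with $\pi_k\ge e^{-B}$, or $M$ if there is none. When $B=\infty$, we have $k=1$ and Step 5 is unnecessary.

**Step 4: levels $J=j\ge k$.** For these levels, $\pi_{j+1}^2/\pi_j\le\Gamma$ and $1/\pi_j\le1/\tilde\pi_1+\Gamma$.

For a far pair, Equation 9 gives

$$\eta_1u\le2\eta_1u^2\lesssim(\pi_1/\pi_j)(r_j^2+r_j'^2).$$

Summed over $j\ge k$, far pairs cost $\lesssim\varepsilon/\tilde\pi_1+\Gamma\varepsilon\le\varepsilon/\tilde\pi_1+\sqrt{\Gamma\varepsilon}$.

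For near pairs, let $a_j=\sqrt{\eta_1/\pi_1}\,\mathbf 1\{J=j\}$, so that $\sum_j\|a_j\|^2=1$. By Equation 10, both points lie in $S=S_{j+1}$. By Equation 9, the cost at level $j$ is at most a constant times

$$\pi_j^{-1/2}\Big(\mathbb E[a_jr_j]\,P(S)+\mathbb E[a_j\mathbf 1_S]\,\mathbb E[r_j\mathbf 1_S]\Big)\le\frac{2P(S)}{\sqrt{\pi_j}}\|a_j\|\|r_j\|\le10\sqrt\Gamma\,\|a_j\|\|r_j\|.$$

Cauchy–Schwarz over $j$ bounds the total cost by $C\sqrt{\Gamma\varepsilon}$.

**Step 5: levels $J<k$.** Here $k\ge2$ and $f_k(\mathbf x)>0$. Also $\tilde\pi_1=\tilde\pi_{k-1}=e^{-B}$, so $e^B\pi_k^2\le\Gamma$. The oscillation bounds imply that, everywhere,

$$\eta_1\le e^B\pi_1,\qquad e^{f_k}\le e^{B+\delta}\frac{\pi_k}{1-\pi_k}\le K:=3e^B\pi_k.$$

Apply Equation 8 to event $k$ at $z=\max\{f_k',0\}$. Since $v(z)\ge e^{-z}/4$, we obtain $u\le12e^{z/2}(r_k+r_k')$.

For a near pair, $\eta_1\le2\eta_1'$, so $\eta_1u\lesssim\sqrt K(\eta_1'r_k+\eta_1r_k')$. Both points lie in $S_k$. By independence, these pairs cost at most

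$$C\sqrt K\,\mathbb E[r_k\mathbf 1_{S_k}]\lesssim\sqrt{K\pi_k\varepsilon}\lesssim\sqrt{\Gamma\varepsilon}.$$

For a far pair, $\eta_1u\lesssim\eta_1e^z(r_k^2+r_k'^2)$. Those with $z=0$ cost $\lesssim e^B\varepsilon$. For those with $z=f_k'>0$,

$$\eta_1e^z\le\eta_1'e^{\Delta+f_k'}\le\eta_1'e^{f_k+\delta}\lesssim K\eta_1'\le K\eta_1.$$

Thus $\eta_1u\lesssim K(\eta_1'r_k^2+\eta_1r_k'^2)$, and these pairs cost $\lesssim K\varepsilon\lesssim e^B\varepsilon=\varepsilon/\tilde\pi_1$.

Adding the costs from Steps 1, 4 and 5 proves the lemma. $\square$

**Proof of Theorem 4.1.** On the event of Lemma A.1, $\sup_\Theta\mathcal L\le\mathcal L(\mathbf f)+\Lambda$, so $\mathbf f\in\mathcal C$. Consequently,

$$D(\hat{\mathbf f})\le T(\hat{\mathbf f})\le\delta+1/n.$$

Also $\mathcal L(\hat{\mathbf f})\ge\mathcal L(\mathbf f)-\Lambda$, so the errors of $\hat{\mathbf f}$ satisfy $\sum_j\|r_j\|^2\le10\Lambda/n=200\bar\varepsilon$. Lemma A.2, with $\delta+1/n$ in place of $\delta$, gives $R(\hat f_1)\lesssim\Psi(\bar\varepsilon)+1/n$.

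The complementary event adds at most $1/n$ to the expectation. Finally, $\Psi(\bar\varepsilon)\ge\min\{1,\sqrt{\bar\varepsilon}\}\ge1/n$. $\square$

### A.3 LOWER BOUNDS

Let $\varepsilon=d/n$ and $m=\lfloor d/3\rfloor-2\ge d/11$. A linear function on $\mathcal X_d$ can be prescribed separately on each of its $m+2$ circles, in the form $a+b\cos(\theta-\theta_0)$. We use a pairwise version of the argument of Assouad [1983].

**Lemma A.3.** *Let $P_\tau\in\mathcal P(\boldsymbol\pi,\delta,B)$, $\tau\in\mathbb Z_N^m$, share a feature distribution that gives mass $w$ to each of the distinct points $\mathbf x_{i,a}$, $i\le m$, $a\in\mathbb Z_N$. Call the points $\mathbf x_{i,\tau_i}$ marked and the other $\mathbf x_{i,a}$ unmarked. Suppose that:*

1. *under $P_\tau$, the risk $\eta_1$ at each marked point exceeds that at each unmarked point by at least $\gamma$;*
2. *$\mathrm{TV}(P_\tau^n,P_{\tau'}^n)\le1/2$ whenever $\tau,\tau'$ differ in at most two coordinates.*

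*Then $R^*\ge\gamma m^2(N-1)w^2/(4\pi_1)$.*

*Proof.* By Equation 2, the regret under $P_\tau$ is at least

$$\frac{\gamma w^2}{\pi_1}\sum_{i,l\le m}\ \sum_{a\ne0}\phi\big(\hat g(\mathbf x_{l,\tau_l+a})-\hat g(\mathbf x_{i,\tau_i})\big).$$

Pair the index $(\tau,i,l,a)$ with $(\tau',l,i,-a)$, where $\tau'$ adds $a$ to each coordinate of $\tau$ in the set $\{i,l\}$. This map is an involution.

The two paired terms compare the same points in opposite orders, so they sum to 1 on any dataset. Their expectations under $P_\tau^n$ and $P_{\tau'}^n$ therefore sum to at least $1/2$. Averaged over all indices, the expectation of a term is at least $1/4$. $\square$

In the constructions below we specify a linear function $s_\tau$ whose distribution does not depend on $\tau$, and set $f_j=\alpha_j+s_\tau$. The intercept $\alpha_j$ is the unique value giving rate $\pi_j$. It does not depend on $\tau$, and $\alpha_1\le\dots\le\alpha_M$. The labels are

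$$y_j=\mathbf 1\{Z\le f_j(\mathbf x)\},$$

where $Z$ is standard logistic and independent of $\mathbf x$. This is a proportional odds model with $D(\mathbf f)=0$.

**The paired family.** Fix $\mu\in(0,1]$, $A\ge0$ and $t\in(0,1]$. On each of the first $m$ circles, put mass $w=\mu/(2m)$ on each of two antipodal points. Put the remaining mass at one point of another circle.

For $\tau\in\mathbb Z_2^m$, let $\theta_i$ be the angle of the marked point on circle $i$. Set $s_\tau=A+t(1+\cos(\theta-\theta_i))/2$ on circle $i\le m$, and $s_\tau=0$ on the other two circles. Write $z_j=\alpha_j+A$ for the log-odds at unmarked points. At marked points the log-odds are $z_j+t$.

**Lemma A.4.** *Suppose that, for some $b>0$ and some label vector $\mathbf y^\circ$, the paired family satisfies:*

1. *$A+t\le B$ and $t\le\sqrt{\varepsilon/b}/50$;*
2. *$\pi_1/(5\mu)\le e^{z_1}\le1$;*
3. *$\mu P(\mathbf y\ne\mathbf y^\circ\mid\mathbf x)\le5b$ at all $2m$ paired points.*

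*Then $R^*\ge c\mu t$.*

*Proof.* The first condition places the family in $\mathcal P(\boldsymbol\pi,\delta,B)$.

Let $P$ and $Q$ be the label laws at a marked and an unmarked point, in either order. Each possible label vector corresponds to an interval for $Z$, and marking shifts this interval by $t$. The density of $Z$ is $v$, and $\log v$ is 1-Lipschitz. Hence $|P(\mathbf y)/Q(\mathbf y)-1|\le e^t-1$.

Put $\rho=Q(\mathbf y\ne\mathbf y^\circ)$. Then $|P(\mathbf y^\circ)-Q(\mathbf y^\circ)|\le(e^t-1)\min\{\rho,1-\rho\}$. Treating $\mathbf y^\circ$ separately from the other label vectors gives

$$\mathrm{KL}(P,Q)\le\chi^2(P,Q)\le2(e^t-1)^2\rho\le30t^2b/\mu.$$

If $\tau,\tau'$ differ in at most two coordinates, the label laws differ at no more than four support points. Therefore

$$\mathrm{KL}(P_\tau^n,P_{\tau'}^n)\le4nw\cdot30t^2b/\mu=60nt^2b/m\le660t^2b/\varepsilon<1/2.$$

Pinsker's inequality gives total variation at most $1/2$. By the second condition,

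$$\sigma(z_1+t)-\sigma(z_1)\ge\frac{te^{z_1}}{(1+e)^2}\ge\frac{t\pi_1}{70\mu}.$$

Lemma A.3 now yields $R^*\ge\mu t/1120$. $\square$

**Proof of Theorem 4.2.** We prove four bounds and then combine them.

**(a) The total number of events.** Take $\mu=1$, $A=0$, $\mathbf y^\circ=\mathbf 0$, $b=\pi_M$ and $t=\min\{1,\sqrt{\varepsilon/b}\}/50$. We have $\sigma(z_1)\le\pi_1\le1/2$ and $\pi_1\le e^{z_1+1}$. Also $P(\mathbf y\ne\mathbf 0\mid\mathbf x)=\eta_M(\mathbf x)\le2\pi_M$. Lemma A.4 gives

$$R^*\ge c\min\{1,\sqrt{\varepsilon/\pi_M}\}.\tag{11}$$

**(b) Dissimilarity.** For $\delta>0$, apply construction (a) to event 1 alone, with $b=\pi_1$ and $t=\min\{1,\delta,\sqrt{\varepsilon/\pi_1}\}/50$. Generate the other labels independently of $(\mathbf x,y_1)$, at their prescribed rates. Their log-odds are constant, so $D(\mathbf f)=t\le\delta$. They do not change any divergence in the proof of Lemma A.4. Hence

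$$R^*\ge c\min\{1,\delta,\sqrt{\varepsilon/\pi_1}\}.\tag{12}$$

**(c) Saturation.** Suppose $\Gamma>1/\pi_M$, so that $\Gamma=\pi_{j+1}^2/\tilde\pi_j>2$ for some $j<M$. Take

$$\mu=\pi_{j+1}/2,\qquad b=\tilde\pi_j,\qquad A=\log(1/b)-1,\qquad t=\min\{1,\sqrt{\varepsilon/b}\}/50.$$

Then $\pi_1\le b<\pi_{j+1}^2/2\le\mu/2\le1/8$. In particular, $A>0$ and $A+t\le\log(1/b)\le B$. This verifies the first condition of Lemma A.4.

The second condition holds because $\sigma(z_1)\le\pi_1/\mu\le1/2$ and

$$\pi_1\le e^{z_1}(e^{-A}+e\mu)=e^{z_1+1}(b+\mu)\le5\mu e^{z_1}.$$

For the third condition, let $\mathbf y^\circ$ consist of $j$ zeros followed by ones. Then $P(\mathbf y\ne\mathbf y^\circ\mid\mathbf x)=\eta_j+1-\eta_{j+1}$. The marked and unmarked points each have total mass $\mu/2$, so $\mu\eta_j\le2\pi_j\le2b$ on both.

The paired points contribute at most $\mu$ to the rate $\pi_{j+1}=2\mu$. The remaining support point must supply the rest, which forces $e^{\alpha_{j+1}}\ge\mu$. At paired points, therefore,

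$$\mu(1-\eta_{j+1})\le\mu e^{-\alpha_{j+1}-A}\le e^{-A}=eb.$$

Since $2+e<5$, the third condition holds. Lemma A.4 gives

$$R^*\ge c\sqrt{\Gamma\varepsilon}\qquad\text{if }\Gamma>1/\pi_M\text{ and }\varepsilon\le\tilde\pi_1.\tag{13}$$

**(d) Unobserved high-risk patients.** Let $B=\infty$, and set

$$N=\big\lceil\max\{2,\ 1/(4\pi_1),\ 4n/m\}\big\rceil,\qquad w=\frac1{4mN}.$$

Then $mw\le\pi_1$ and $w\le1/(16n)$. The feature distribution and score have three parts.

- Each circle $i\le m$ carries $N$ equally spaced points of mass $w$. On it, $s_\tau=-A(1-\cos(\theta-\theta_i))$, where $\theta_i$ is the marked angle and $A>0$ is chosen below.
- Circle $m+1$ carries an *anchor* point of mass $3\pi_1/2-mw$. On it, $s_\tau=0$.
- Circle $m+2$ carries a *bulk* point with the remaining mass. On it, $s_\tau=-\log(8/\pi_1)$.

The anchor and bulk have total mass $3/4$. Since $\pi_M\le1/2$, we have $\sigma(\alpha_M-\log(8/\pi_1))\le2/3$. Thus $e^{\alpha_M}\le16/\pi_1$ for every $A$. We may therefore choose $A$ so large that $\eta_M\le\min\{\pi_1/4,1/(8n)\}$ at every unmarked point.

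The set $\{s_\tau=0\}$ has mass $3\pi_1/2$, so $\sigma(\alpha_1)\le2/3$. It follows that $\eta_1\le\pi_1/4$ at the bulk point too. The set $\{s_\tau=0\}$ must then contribute at least $3\pi_1/4$ to the rate of event 1, so $\sigma(\alpha_1)\ge1/2$. The first condition of Lemma A.3 holds with $\gamma=1/4$.

Let $\tau,\tau'$ differ in at most two coordinates, and couple $P_\tau$ and $P_{\tau'}$ through the same $(\mathbf x,Z)$. The labels can differ in only two ways. Either $\mathbf x$ is one of at most four points marked under exactly one hypothesis, or it is unmarked under both and one of the two label vectors is nonzero. Hence

$$\mathrm{TV}(P_\tau^n,P_{\tau'}^n)\le n\Big(4w+\frac2{8n}\Big)\le\frac12.$$

Lemma A.3 gives

$$R^*\ge\frac{N-1}{256N^2\pi_1}\ge\frac1{512N\pi_1}\ge c\min\{1,\varepsilon/\pi_1\}.\tag{14}$$

**Combining the bounds.** From Equation 4,

$$\Psi(\varepsilon)\le\min\{1,\delta,\sqrt{\varepsilon/\pi_1}\}+\min\{1,\varepsilon/\tilde\pi_1\}+\min\{1,\sqrt{\Gamma\varepsilon}\}.$$

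Equation 12 controls the first term.

Suppose $B=\infty$. If $\varepsilon>\pi_1$, Equation 14 alone proves the theorem. Otherwise Equation 14 controls the second term, and Equation 11 or 13 controls the third.

Suppose $B<\infty$ and $\varepsilon\le\tilde\pi_1^2\Gamma$. Then the second term is at most the third. If $\Gamma=1/\pi_M$, Equation 11 controls the third term. Otherwise $\Gamma\le1/\tilde\pi_1$, so $\varepsilon\le\tilde\pi_1$ and Equation 13 applies.

Within each family the feature distribution is fixed, so revealing it does not affect the argument. $\square$

### A.4 PROOFS OF THE COROLLARIES

**Proof of Corollary 4.3.** Here $\Gamma=\max\{1/\pi_2,\pi_2^2/\tilde\pi_1\}$. The first entry decreases in $\pi_2$, the second increases, and they meet at $\pi_2=\tilde\pi_1^{1/3}\in[\pi_1,1/2]$. For $B=\infty$ and $\pi_2=1/2$, we have $\Gamma\ge1/(4\pi_1)$. The two displayed bounds follow from Theorems 4.2 and 4.1. $\square$

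**Proof of Corollary 4.4.** The optimization has the same form as the choice of a minimax grid for batched bandits [Perchet et al., 2016]. For all $j\le M$, we have $(\pi_{j+1}/\Gamma)^2\le\pi_j/\Gamma$. Iterating down from $\pi_{M+1}=1$ gives $\Gamma^{-2^M}\le\pi_1/\Gamma$. Thus

$$\Gamma\ge\Gamma_0:=\pi_1^{-1/(2^M-1)}.$$

Also $\Gamma\ge1/\pi_M\ge2$.

Before truncation at $1/2$, the proposed rates satisfy $\pi_{j+1}^2/\pi_j=\Gamma_0$ for every $j\le M$. After truncation, a ratio whose denominator is unchanged is at most $\Gamma_0$. A ratio whose denominator is $1/2$ is at most 2. This proves attainment. The last statement follows by solving $\Gamma_0\le G$ for $M$. $\square$

**Proof of Corollary 4.5.** This is Equation 14. Its construction has $D(\mathbf f)=0$ and applies to all $M$ and all auxiliary rates. $\square$
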